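\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\bf Posterior contraction via R-square calibration of independent priors in high-dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior for linear regression can be tuned by bringing the distribution that it induces on R-square close to a Beta target. We ask what this one-dimensional fit guarantees about the posterior. For priors under which the standardized coefficients are independent, identically distributed and symmetric, we show that the fit alone gives a contraction rate, whatever the shape of the prior. Let $\Delta$ be the Kolmogorov distance between the uniform distribution and the prior distribution of R-square, computed as for uncorrelated predictors. Consider Gaussian errors of unknown variance, $p\ge n$ normalized but otherwise arbitrary predictors, and $s$ bounded nonzero coefficients. The posterior then contracts in squared prediction error at the rate $s(n^{-1}\log p+\Delta)\log p/\log(2s)$, provided that this tends to zero. For other Beta targets, $\Delta$ is replaced by an explicit power of $\Delta$. In the case of known variance, we show that this power cannot be improved, and that the factor $\log p/\log(2s)$ cannot be removed when $p=n$ and $\log p\le s\le p^{1/4}$. The main step is a stability theorem, which converts a good fit on R-square into a sharp peak at zero together with mass of order $1/p$ at all bounded signal sizes.
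\end{abstract}

\section{Introduction}

Regression problems with more predictors than observations make the choice of a prior both influential and difficult. Consider the model
\begin{equation}\label{model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
with an $n\times p$ design matrix $X$. Common priors for $\beta$ include the normal, the Laplace \citep{park}, the horseshoe \citep{carvalho} and the Dirichlet-Laplace (DL) prior \citep{bppd}. Once their hyperparameters are fixed, all of them have the form
\begin{equation}\label{prior}
\beta=\sigma\eta,\qquad \eta_1,\ldots,\eta_p\ \text{i.i.d., symmetric about zero, and independent of }\sigma .
\end{equation}
We call (\ref{prior}) an \emph{independent prior}. The distribution of $\eta_1$ may change with $n$ and $p$, and it need not have a density.

\citet{zb} proposed to choose the hyperparameters so that the induced distribution of the coefficient of determination $R^2$ is close to a Beta target, uniform by default. In their simulations this generally did better than a hyperprior. The proposal led to the R2-D2 prior \citep{r2d2} and to a growing literature on priors specified through explained variance; see \citet{aguilar} and \citet{riha} for recent work.

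The available sufficient conditions point in a different direction. The posterior consistency theorems of \citet{zb}, which follow \citet{armagan}, require $p=o(n)$ and use hyperparameters under which $R^2\to0$ in prior probability. For $p\ge n$, \citet{song} obtain the squared rate $s\log p/n$ under eigenvalue conditions on $X$, a lower bound on the prior density, and a concentration condition which again forces $R^2\to0$. Hence these results do not apply to a prior that has been tuned to a fixed target. \citet{castillo} treat priors with point masses and a strong penalty on the model size. Rates without eigenvalue conditions are known for specially constructed priors, namely the heavy-tailed prior of \citet{dt} with a tempered likelihood, and the design-dependent model selection prior of \citet{gao}.

In this paper, we show that the tuning criterion is itself a sufficient condition. Let $\Delta$ be the Kolmogorov distance between the Beta$(a,b)$ target and the distribution of $R^2$ under an independent prior, with $R^2$ computed as for uncorrelated predictors. Suppose that $p\ge n$, that the columns of $X$ are normalized, and that $s$ bounded coefficients are nonzero. Then the posterior contracts in squared prediction error at the rate
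\begin{equation}\label{headline}
\frac{\log p}{\log(2s)}\;s\left(\frac{\log p}{n}+\Delta^{\gamma}\right),
\qquad \gamma=\min\left\{\frac1a,\frac{2}{1+a}\right\},
\end{equation}
provided that this tends to zero. No condition is placed on the peak, the tails or the smoothness of the prior, or on the eigenvalues of the design. For the uniform target, $\gamma=1$. Thus the distance that is minimized in tuning enters the bound as a squared error per nonzero coefficient.

We also give two lower bounds, for known $\sigma$. The first shows that the exponent $\gamma$ is optimal for every Beta target. The second shows that the leading factor in (\ref{headline}), which is bounded when $s$ is a power of $p$, is needed for $p=n$ and $\log p\le s\le p^{1/4}$, even when $\Delta=0$.

The connection between sparse priors and infinite divisibility is known; see \citet{caron}, \citet{ps}, \citet{mp} and \citet{lee}. Those works start from a L\'evy measure, or obtain one in a weak limit. We need a quantitative converse, which recovers the prior on intervals as short as $n^{-1/2}$ from an approximate distribution of $R^2$. Its proof borrows the linearization of the logarithm of a transform that is used to estimate L\'evy measures \citep{nr,nickl}, and the classical device of a band-limited minorant \citep{vaaler}. The passage to the posterior follows the testing scheme of \citet{ggv}.

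Section \ref{sec:back} reviews $R^2$ tuning. Section \ref{sec:prior} describes the independent priors that match a target exactly or approximately. Section \ref{sec:theory} gives the contraction rates and the lower bounds, and Section \ref{sec:tune} draws the consequences for tuning. The Appendix contains the proofs.

\section{Background}\label{sec:back}

For standardized predictors with correlation matrix $\Omega$, the coefficient of determination is
\begin{equation}\label{r2}
R^2_\Omega=\frac{\eta^T\Omega\eta}{1+\eta^T\Omega\eta}.
\end{equation}
\citet{zb} take $\Omega=X^TX/n$, simulate (\ref{r2}) from the prior, and compare the result with the target, for instance by the Kolmogorov-Smirnov statistic. We work mainly with $\Omega=I_p$, whatever the actual design may be, and return to general $\Omega$ in Section \ref{sec:tune}. Then $R^2=V/(1+V)$ with $V=\sum_j\eta_j^2$.

The variable $R^2$ is Beta$(a,b)$ exactly when $V$ has the beta prime distribution $F$, whose density is proportional to $x^{a-1}(1+x)^{-a-b}$. Kolmogorov distance is unchanged by a strictly increasing transformation, so the \emph{calibration error} is
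\begin{equation}\label{delta}
\Delta=\sup_{x\ge0}|P(V\le x)-F(x)| .
\end{equation}
The parameters $a,b>0$ are fixed throughout, and $\gamma$ is as in (\ref{headline}).

We use two published facts. First, $F$ is a generalized gamma convolution \citep[Chapter 5]{bondesson}. Its Laplace transform is $L(z)=e^{-\Phi(z)}$ for $\mathrm{Re}\,z\ge0$, where
\begin{equation}\label{thorin}
\Phi(z)=\int\log\Big(1+\frac zv\Big)U(dv)=\int_0^\infty(1-e^{-zx})\frac{k(x)}{x}\,dx,
\qquad k(x)=\int e^{-xv}U(dv),
\end{equation}
for a measure $U$ on $(0,\infty)$. Since $L(\lambda)\asymp\lambda^{-a}$ as $\lambda\to\infty$, there is no drift term and $U$ has total mass $a$. In particular, $k$ is positive and decreasing, $k\le a$, and $x|k'(x)|\le a$. Second, a variable with a transform of the form (\ref{thorin}), for a measure of finite mass $\theta$, is distributed as a Ga$(\theta,1)$ variable times an independent positive variable \citep{jry}.

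\section{Independent Priors with a Prescribed $R^2$}\label{sec:prior}

\subsection{Motivation}

A prior on $R^2$ appears to describe only the total signal, and to leave open how the signal is shared among the coefficients. Independence removes this freedom. A sum of many comparable independent terms is nearly constant, so $V$ can have a diffuse distribution only if a few terms dominate it. For example, under a normal or Laplace prior of any scale, $V/\E V\to1$ in probability, and therefore $\Delta\ge1/2-o(1)$. An independent prior that fits a Beta target must be sparse.

\subsection{Exact Calibration}

For a correlation matrix $\Omega$, write
\[
\bar\rho^{\,2}=\frac{1}{p(p-1)}\sum_{j\ne l}\Omega_{jl}^2
\]
for the mean squared correlation. Our first result is a short consequence of classical theory. It identifies the attainable targets and shows that $\Delta=0$ is possible.

\begin{theorem}\label{thm:exact}
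\begin{enumerate}[label=(\alph*)]
\item Let $\Omega=\Omega_p$ satisfy $\bar\rho\to0$ as $p\to\infty$. A distribution on $[0,1)$ is the weak limit of the distributions of $R^2_\Omega$, under some sequence of independent priors, if and only if its image under $x\mapsto x/(1-x)$ is infinitely divisible.
\item For every $a,b>0$ and every $p$, exactly one independent prior has $\Delta=0$. It is a scale mixture of normals if and only if $p\ge2a$.
\end{enumerate}
\end{theorem}

\subsection{Approximate Calibration}

A tuned prior will usually match the target only approximately. The next theorem shows that it must still resemble the density $1/(p|t|)$, down to a resolution determined by $\Delta$.

\begin{theorem}\label{thm:stable}
For $M\ge1$ there are positive constants $c,C,C_1,p_0$, depending only on $(a,b,M)$, with the following property. For every independent prior with $p\ge p_0$, and every $h$ satisfying
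\[
C_1\big(\Delta^{\gamma/2}+p^{-1/2}\big)\le h\le1,
\]
we have
\begin{gather}
P(|\eta_1-t|\le h)\ge\frac{c\,h}{p\,|t|}\qquad\text{for all } h\le|t|\le M,\label{thick}\\
p\,P(|\eta_1|>h)\le C\log(2/h),\qquad p\,\E\big[\eta_1^2\,1\{|\eta_1|\le h\}\big]\le Ch^2.\label{peak}
\end{gather}
\end{theorem}

By (\ref{peak}), only a logarithmic number of the $p$ coefficients exceed $h$ in a typical draw, and all the others together have Euclidean norm of order $h$. By (\ref{thick}), no bounded signal size is excluded. Concentration at zero and thickness away from zero are usually imposed as separate assumptions, as in \citet{song}. Here both follow from (\ref{delta}).

\section{Asymptotic Theory}\label{sec:theory}

We now let $n\to\infty$ and allow the true mean $\mu^0\in\mathbb R^n$ to be only approximately of the form $X\beta^*$ with $\beta^*$ sparse. We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
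\item $Y=\mu^0+\varepsilon$ with $\varepsilon\sim N(0,\sigma_0^2I_n)$, where $\sigma_0>0$ is fixed;
\item $p=p_n\ge n$, and $X$ is nonrandom with columns satisfying $\|X_j\|^2\le n$;
\item the prior has the form (\ref{prior}), and either $\sigma^2\sim\mathrm{IG}(a_1,b_1)$ with fixed $a_1,b_1>0$, or $\sigma=\sigma_0$ is known;
\item $\beta^*$ has at most $s=s_n$ nonzero entries, $1\le s\le p$, and $\max_j|\beta_j^*|\le M\sigma_0$ for a fixed $M$.
\end{enumerate}
Assumption (A2) permits arbitrary collinearity, including duplicated predictors. Assumption (A4) restricts only the vector used for comparison, so the results below are oracle inequalities. Define
\[
r_n^2=\frac{\|\mu^0-X\beta^*\|^2}{n}+s\Big(\frac{\log p}{n}+\Delta^\gamma\Big),
\qquad \kappa_n=\frac{\log p}{\log(2s)} .
\]

\subsection{Posterior Contraction}

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4).
\begin{enumerate}[label=(\alph*)]
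\item If $\kappa_nr_n^2\to0$, then for a constant $C$ depending only on $(a,b,M,\sigma_0,a_1,b_1)$,
\[
\Pi\Big(\frac{\|X\beta-\mu^0\|^2}{n}+(\sigma-\sigma_0)^2>C\kappa_nr_n^2\ \Big|\ Y\Big)\to0\quad\text{in probability.}
\]
\item Suppose in addition that $\mu^0=X\beta^*$ and that, for fixed $c_*,d_{\min}>0$, $\|Xu\|^2\ge d_{\min}n\|u\|^2$ whenever $u$ has at most $c_*n/\log p$ nonzero entries. Then $\Pi(\|\beta-\beta^*\|^2>C'\kappa_nr_n^2\mid Y)\to0$ in probability, where $C'$ also depends on $d_{\min}$.
\item If the likelihood is raised to a fixed power $\alpha\in(0,1)$, then (a) holds with $\kappa_n$ replaced by $1$ in both the hypothesis and the conclusion, and with $C$ also depending on $\alpha$.
\end{enumerate}
\end{theorem}

Part (b) also gives variable selection. If $\beta^*$ has exactly $s$ nonzero entries, and the smallest of their squares is of larger order than $\kappa_nr_n^2$, then the $s$ entries of largest magnitude in a posterior draw identify the true model with probability tending to one.

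\begin{corollary}\label{cor:minimax}
Assume (A1)--(A3) with $\mu^0=X\beta^0$, $\log p=O(\log n)$ and $\Delta^\gamma=O(\log p/n)$. The posterior contracts in squared prediction error at the rate
\begin{enumerate}[label=(\alph*)]
\item $s\log p/n$, if $\beta^0$ satisfies (A4), $s\log p=o(n)$, and $s\ge p^{\theta}$ for a fixed $\theta>0$;
\item $(\log p/n)^{1-q/2}$, if $\sum_j|\beta_j^0|^q=O(1)$ for a fixed $q\in(0,1]$.
\end{enumerate}
\end{corollary}

These are the minimax rates for well-conditioned designs, in case (a) when also $s\le p^{1-\theta}$ \citep{rwy}. In particular, they are attained on every design by the single prior specified by independence and a uniform $R^2$. That prior does not depend on $n$, $s$, $q$ or $X$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\sigma=\sigma_0=1$ be known. There are positive constants $c,\delta_0$, depending only on $(a,b)$, such that the following hold for large $p$.
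\begin{enumerate}[label=(\alph*)]
\item Let $p^{-2}\le\delta\le\delta_0$. Put $\delta_*=\delta$ if $a\le1$, and $\delta_*=\delta/\log(1/\delta)$ if $a>1$. There are an independent prior with $\Delta\le\delta$ and a number $t_0\in(0,2)$ such that, if $\beta^0$ has $s$ entries equal to $t_0$, then for every design and all data,
\[
\Pi\big(\|\beta-\beta^0\|^2\ge c\,s\,\delta_*^\gamma\mid Y\big)=1 .
\]
\item Let $p=n$ and $\log p\le s\le p^{1/4}$. There are designs satisfying (A2), and vectors $\beta^0$ satisfying (A4), such that under (A1) with $\mu^0=X\beta^0$, every sequence of independent priors with $\Delta^\gamma\le1/p$ gives
\[
\Pi\Big(\frac{\|X(\beta-\beta^0)\|^2}{n}\le c\,\kappa_n\frac{s\log p}{n}\ \Big|\ Y\Big)\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

For $X=\sqrt nI_n$, the loss in (a) is also the prediction loss. Hence no exponent larger than $\gamma$ is possible in Theorem \ref{thm:rate}. The two expressions in $\gamma$ correspond to two defects that a good fit can conceal. When $a\le1$, the prior may omit a short interval of moderate coefficients. When $a>1$, it may omit all small nonzero coefficients.

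In (b), many irrelevant predictors are slightly correlated with the signal. Each true predictor costs about $\log p$ in log prior mass. In contrast, $K$ irrelevant predictors that fit the noise cost only about $K\log K$ in total, once the number of ways to choose them is counted. The posterior therefore prefers to represent the signal by $K\asymp\kappa_ns$ such predictors.

\section{Tuning Hyperparameters}\label{sec:tune}

The hypothesis on the prior in Theorem \ref{thm:rate} can be checked by simulation, before any data are seen. If $\hat\Delta$ is the Kolmogorov-Smirnov statistic of $m$ independent prior draws of $R^2$, then $\Delta\le\hat\Delta+x$ with probability at least $1-2e^{-2mx^2}$ \citep{massart}. The statistic may also be computed with a correlation matrix, at a price.

\begin{corollary}\label{cor:omega}
Let $\Delta_\Omega$ be the Kolmogorov distance between the distribution of $R^2_\Omega$ and the Beta$(a,b)$ distribution. For every independent prior, $\Delta\le\Delta_\Omega+C\bar\rho^{\,2/3}$, where $C$ depends only on $(a,b)$. Hence Theorem \ref{thm:rate} holds with $\Delta$ replaced by $\Delta_\Omega+\bar\rho^{\,2/3}$.
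\end{corollary}

For a sample correlation matrix with $\bar\rho^{\,2}\asymp1/n$, the added term has order $n^{-1/3}$. This gives a polynomial rate but not the minimax rate, so the guarantee is stronger when the prior is tuned with $\Omega=I_p$.

A one-parameter family need not contain a prior with small $\Delta$. For the DL family, however, tuning already enforces (\ref{thick}) and (\ref{peak}). Under the DL prior with concentration $a_D$, each $\eta_j$ is a standard Laplace variable times an independent gamma variable with shape $a_D$ and rate $1/2$.

\begin{corollary}\label{cor:dl}
Let $a_D$ minimize $\Delta$ over the DL family, up to an additive $o(1)$. Then $a_D\asymp1/p$, and Theorem \ref{thm:rate} holds for this prior with $\Delta$ replaced by $0$.
\end{corollary}

This extends the posterior consistency result of \citet{zb} for the DL prior to $p\ge n$, with a rate and with the hyperparameter tuned on $R^2$.

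Independence cannot be weakened to exchangeability. Let $\eta$ have a uniformly distributed direction and an independent squared length with distribution $F$, so that $\Delta=0$. The posterior is then invariant under the reflection that changes the sign of the component of $\beta$ in the null space of $X$. If $p\ge2n$, some coordinate vector $\beta^0$ has a null-space component of squared length at least $1/2$. The ball of radius $1/2$ around $\beta^0$ is disjoint from its reflection, so its posterior probability is at most $1/2$ for all data. Thus a fit obtained by randomizing a global scale carries no such guarantee by itself.

\section{Discussion}

For independent priors, a Beta distribution on $R^2$ determines the whole prior. An approximate match determines enough of it to bound the posterior error on every normalized design. The dependence on the calibration error has the optimal exponent, and it is linear for the uniform default. For very sparse signals on unfavorable designs, calibration has a logarithmic cost, which tempering the likelihood removes.

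Some questions remain. Theorem \ref{thm:lower} shows separately that $s\Delta^\gamma$ and $\kappa_n$ are needed, but not that their product is, and part (b) does not cover $s<\log p$. We do not claim that the term $\bar\rho^{\,2/3}$ is optimal. Finally, the prior of Theorem \ref{thm:exact}(b) is specified through its Laplace transform, and we have not studied posterior computation for it.

\begin{thebibliography}{99}
\small
\bibitem[Aguilar et al.(2026)]{aguilar} Aguilar, J. E., Kohns, D., Yanchenko, E., Sugasawa, S., Irie, K., Vehtari, A. and B\"urkner, P.-C. (2026). Proximal R2 priors for structured variance allocation. arXiv:2610.38879.
\bibitem[Armagan et al.(2013)]{armagan} Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U. and Strawn, N. (2013). Posterior consistency in linear models under shrinkage priors. \emph{Biometrika} 100, 1011--1018.
\bibitem[Bhattacharya et al.(2015)]{bppd} Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. \emph{J. Amer. Statist. Assoc.} 110, 1479--1490.
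\bibitem[Bhattacharya et al.(2019)]{bpy} Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 39--66.
\bibitem[Bondesson(1992)]{bondesson} Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.
\bibitem[Caron and Doucet(2008)]{caron} Caron, F. and Doucet, A. (2008). Sparse Bayesian nonparametric regression. \emph{Proc. 25th Int. Conf. Machine Learning}.
\bibitem[Carvalho et al.(2010)]{carvalho} Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\bibitem[Castillo et al.(2015)]{castillo} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem[Dalalyan and Tsybakov(2012)]{dt} Dalalyan, A. S. and Tsybakov, A. B. (2012). Sparse regression learning by aggregation and Langevin Monte-Carlo. \emph{J. Comput. System Sci.} 78, 1423--1443.
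\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem[Gao et al.(2020)]{gao} Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2848--2878.
\bibitem[Ghosal et al.(2000)]{ggv} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\bibitem[James et al.(2008)]{jry} James, L. F., Roynette, B. and Yor, M. (2008). Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. \emph{Probab. Surv.} 5, 346--415.
\bibitem[Lee et al.(2023)]{lee} Lee, H., Ayed, F., Jung, P., Lee, J., Yang, H. and Caron, F. (2023). Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24.
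\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[McCullagh and Polson(2018)]{mp} McCullagh, P. and Polson, N. G. (2018). Statistical sparsity. \emph{Biometrika} 105, 797--814.
\bibitem[Neumann and Rei{\ss}(2009)]{nr} Neumann, M. H. and Rei{\ss}, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\bibitem[Nickl and Rei{\ss}(2012)]{nickl} Nickl, R. and Rei{\ss}, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\bibitem[Park and Casella(2008)]{park} Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer. Statist. Assoc.} 103, 681--686.
\bibitem[Pisier(1981)]{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
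\bibitem[Polson and Scott(2012)]{ps} Polson, N. G. and Scott, J. G. (2012). Local shrinkage rules, L\'evy processes and regularized regression. \emph{J. R. Stat. Soc. B} 74, 287--311.
\bibitem[Raskutti et al.(2011)]{rwy} Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\bibitem[Riha et al.(2026)]{riha} Riha, A. E., Lindgren, L., Kohns, D., B\"urkner, P.-C. and Vehtari, A. (2026). To select or not to select: predictively consistent priors instead of model selection. arXiv:2606.22850.
\bibitem[Song and Liang(2023)]{song} Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.
\bibitem[Talagrand(1988)]{talagrand} Talagrand, M. (1988). An isoperimetric theorem on the cube and the Kintchine-Kahane inequalities. \emph{Proc. Amer. Math. Soc.} 104, 905--909.
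\bibitem[Vaaler(1985)]{vaaler} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem[Zhang and Bondell(2018)]{zb} Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet-Laplace global-local shrinkage priors. \emph{Bayesian Anal.} 13, 823--844. arXiv:1602.01160.
\bibitem[Zhang et al.(2022)]{r2d2} Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. \emph{J. Amer. Statist. Assoc.} 117, 862--874.
\end{thebibliography}

\section*{Appendix: Proofs}

Write $\ell=\log p$. The positive constants $c$ and $C$ may change from line to line and depend only on quantities held fixed. From the density of $F$, we have $L(\lambda)\le C\lambda^{-a}$ for all $\lambda>0$, and $L(\lambda)\ge e^{-1}F(1/\lambda)\ge c\lambda^{-a}$ for $\lambda\ge M^{-2}$.

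\begin{lemma}\label{lem:omega}
Under any independent prior, $P(|\eta^T\Omega\eta-V|>\omega V)\le2\bar\rho^{\,2}/\omega^2$ for every $\omega>0$.
\end{lemma}
\begin{proof}
Both quantities vanish when $V=0$. Averaging over the independent signs gives
\[
\E\Big[\frac{(\eta^T\Omega\eta-V)^2}{V^2};V>0\Big]=2\sum_{j\ne l}\Omega_{jl}^2\,\E\Big[\frac{\eta_j^2\eta_l^2}{V^2};V>0\Big].
\]
The $p(p-1)$ expectations on the right are equal, and their sum is at most one. Markov's inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:exact}}
\begin{proof}
(a) By Lemma \ref{lem:omega}, $\eta^T\Omega\eta$ and $V$ have the same weak limits. A weak limit of sums of $p$ i.i.d.\ variables, $p\to\infty$, is infinitely divisible \citep[Chapter XVII]{feller}. Conversely, an infinitely divisible distribution on $[0,\infty)$ has a $p$th convolution root on $[0,\infty)$, which can be taken as the distribution of $\eta_1^2$.

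(b) The condition $\Delta=0$ is equivalent to $\E e^{-\lambda\eta_1^2}=L(\lambda)^{1/p}$ for all $\lambda>0$. This is the transform (\ref{thorin}) with the measure $U/p$, so it defines exactly one symmetric distribution. By the second fact in Section \ref{sec:back}, $\eta_1^2$ is a scale mixture of Ga$(a/p,1)$ variables. If $a/p<1/2$, a Ga$(a/p,1)$ variable is the product of independent Beta$(a/p,1/2-a/p)$ and Ga$(1/2,1)$ variables. Hence, for $p\ge2a$, $\eta_1^2$ is a scale mixture of $\chi_1^2$ variables, and $\eta_1$ is a scale mixture of normals. Conversely, a normal scale mixture has $\E e^{-\lambda\eta_1^2}\ge c\lambda^{-1/2}$ for large $\lambda$, which forces $a/p\le1/2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:stable}}
\begin{proof}
Let $\nu$ be $p$ times the distribution of $\eta_1^2$, and put
\[
\psi(z)=\int(1-e^{-zx})\,\nu(dx),\qquad L_V(z)=\E e^{-zV}=\{1-\psi(z)/p\}^p .
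\]
With $F_V$ the distribution function of $V$, for $\mathrm{Re}\,z>0$,
\begin{equation}\label{lap}
L_V(z)-L(z)=z\int_0^\infty e^{-zx}\{F_V(x)-F(x)\}\,dx .
\end{equation}
Take $C_1\ge1$. Note that $2/\gamma=\max(2a,1+a)$ and $\Delta h^{-2/\gamma}\le C_1^{-2/\gamma}$.

\emph{Step 1: proof of (\ref{peak}).} Let $\lambda=h^{-2}$. By (\ref{lap}), $|L_V-L|\le\Delta$ on the positive axis. Also $\Delta/L(2\lambda)\le C\Delta h^{-2a}\le1/2$ if $C_1$ is large. Thus $L_V/L\in[1/2,3/2]$ at $\lambda$ and at $2\lambda$. Since $\psi=p(1-L_V^{1/p})$, and $L(\lambda)/L(2\lambda)\le2^a$ by (\ref{thorin}),
\[
\psi(\lambda)\le-\log L_V(\lambda)\le C\log(2/h),\qquad
\psi(2\lambda)-\psi(\lambda)\le\log\frac{L_V(\lambda)}{L_V(2\lambda)}\le C .
\]
On the other hand, $\psi(\lambda)\ge(1-e^{-1})\nu((h^2,\infty))$, and
\[
\psi(2\lambda)-\psi(\lambda)=\int e^{-\lambda x}(1-e^{-\lambda x})\,\nu(dx)\ge c\lambda\int_{[0,h^2]}x\,\nu(dx).
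\]
This proves (\ref{peak}).

\emph{Step 2: linearization.} By symmetry, take $h\le t\le M$, and now set $\lambda=t^{-2}\in[M^{-2},p]$. Let $N=\max(N_0,\lceil t/h\rceil)$, where the integer $N_0\ge2$ is chosen in Step 4 and depends only on $(a,b,M)$. Then $N\le N_0t/h\le C\sqrt p$. Put $\delta=\Delta/L(\lambda)$ and $\vartheta=N^{1+a}\delta$. Using $t\le M$ if $a\le1$, and $t\ge h$ if $a>1$,
\begin{equation}\label{small}
\vartheta\le C\Delta\,t^{1-a}h^{-1-a}\le C\Delta h^{-2/\gamma}\le CC_1^{-2/\gamma}.
\end{equation}
So $\vartheta$ can be made as small as needed by the choice of $C_1$.

For real $u$, let $z=\lambda(1+iu)$ and $\zeta(u)=L_V(z)/L(z)-1$. By (\ref{lap}),
\[
\zeta(u)=m(u)\int_0^\infty e^{-iuy}d(y)\,dy,\qquad
m(u)=(1+iu)\frac{L(\lambda)}{L(z)},
\]
where $d(y)=e^{-y}(F_V-F)(y/\lambda)/L(\lambda)$ satisfies $|d(y)|\le\delta e^{-y}$. From (\ref{thorin}),
\[
\Phi(z)-\Phi(\lambda)=\int\log\Big(1+\frac{iu\lambda}{v+\lambda}\Big)U(dv),\qquad |\Phi'(z)|\le\frac{a}{|z|},
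\]
and therefore
\begin{equation}\label{mult}
|m(u)|\le|1+iu|^{1+a},\qquad |m'(u)|\le(1+a)|1+iu|^{a}.
\end{equation}
Let $I=[-4\pi N,4\pi N]$. By (\ref{mult}) and Plancherel's identity,
\begin{equation}\label{zeta}
\sup_I|\zeta|\le C\vartheta\le\tfrac12,\qquad \int_I|\zeta|^2\,du\le C\vartheta^2 .
\end{equation}
The functions $1-\psi(z)/p$ and $\exp[\{-\Phi(z)+\log(1+\zeta(u))\}/p]$ are continuous on $I$, have the same nonzero $p$th power, and are positive at $u=0$. Hence they are equal. Since $|\Phi(z)|\le C\ell$ on $I$,
\begin{equation}\label{linear}
\psi(z)=\Phi(z)-\zeta(u)+O\big(|\zeta(u)|^2+\ell^2/p\big),\qquad u\in I .
\end{equation}

\emph{Step 3: a band-limited minorant.} Let
\[
\chi(x)=(1-x^2)\Big(\frac{\sin\pi x}{\pi x}\Big)^4 .
\]
Then $\chi\le1_{[-1,1]}$, $\chi$ vanishes at the nonzero integers, and $\int\chi=2/3-1/(2\pi^2)>0$. The second factor of $\chi$ is the Fourier transform of a twice continuously differentiable cubic spline $g_0$ supported on $[-4\pi,4\pi]$. Thus $\chi(x)=\int g(v)e^{-ivx}dv$, where $g=g_0+g_0''$ is Lipschitz and vanishes outside that interval. Define
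\[
f(y)=N\chi\{N(y-1)\}=\int_Iw(u)e^{-iuy}\,du,\qquad w(u)=g(u/N)e^{iu}.
\]
Since $f(0)=0$, we have $\int_Iw(u)(1-e^{-zx})\,du=-e^{-\lambda x}f(\lambda x)$. Multiply (\ref{linear}) by $-w(u)$ and integrate. Fubini's theorem applies because $|1-e^{-zx}|\le\min(2,|z|x)$. With (\ref{zeta}), this gives
\begin{equation}\label{invert}
\int e^{-\lambda x}f(\lambda x)\,\nu(dx)=\int_0^\infty f(y)q(y)\,dy+\int_Iw\zeta\,du+O\big(\vartheta^2+N\ell^2/p\big),
\end{equation}
where $q(y)=e^{-y}k(y/\lambda)/y$.

The second integral on the right equals $\int_0^\infty d(y)G(y-1)\,dy$, where $G$ is the Fourier transform of $g_1(u)=g(u/N)m(u)$. By the Cauchy-Schwarz inequality with weight $1+N^2y^2$, Plancherel's identity and (\ref{mult}),
\[
\int|G|\le CN^{-1/2}\Big(\int|g_1|^2+N^2\int|g_1'|^2\Big)^{1/2}\le CN^{1+a}.
\]
Hence $|\int_Iw\zeta\,du|\le C\vartheta$.

\emph{Step 4: the main term.} Because $k\le a$ and $x|k'(x)|\le a$, the function $q$ is Lipschitz on $[1/2,3/2]$, uniformly in $\lambda$. As $|\chi(x)|\le C/(1+x^2)$, this interval contributes $q(1)\int\chi+O(N^{-1}\log N)$ to $\int fq$. Elsewhere on $(0,\infty)$ we have $|f(y)|\le CN^{-1}\min(1,Ny)$ and $q(y)\le ae^{-y}/y$, which contributes $O(N^{-1}\log N)$. Since $q(1)\ge e^{-1}k(M^2)>0$, we can choose $N_0$ so that $\int fq\ge c$ for all $N\ge N_0$.

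Now choose $C_1$, and then $p_0$, so large that the remaining terms in (\ref{invert}) total at most half of this constant. The left side of (\ref{invert}) is at most $Np\,P(|\eta_1^2/t^2-1|\le1/N)$. On that event, $\big||\eta_1|-t\big|\le t/N\le h$. By symmetry, $P(|\eta_1-t|\le h)\ge c/(pN)\ge ch/(pt)$.
\end{proof}

In the next two lemmas, assume (A1)--(A4) and $r_n\to0$, and put
\[
B=nr_n^2,\qquad h=C_1(\Delta^{\gamma/2}+n^{-1/2}),
\]
where $C_1$ is the constant of Theorem \ref{thm:stable} for the bound $M+2$. That theorem applies to $h$ for large $n$. Moreover, $B\ge\ell$ and $s(\ell+nh^2)\le CB$. Let $\Lambda(\beta,\sigma)$ be the ratio of the $N(X\beta,\sigma^2I_n)$ density to the $N(\mu^0,\sigma_0^2I_n)$ density at $Y$.

\begin{lemma}\label{lem:evidence}
There is a constant $C_0$ such that, with probability tending to one, $\int\Lambda^\alpha\,d\Pi\ge e^{-C_0B}$ for all $\alpha\in(0,1]$.
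\end{lemma}
\begin{proof}
For large $n$, every closed interval of length $4h$ with center in $[-M-2,M+2]$ has probability at least $p^{-2}$ under the distribution of $\eta_1$. This follows from (\ref{thick}) if the center has modulus at least $h$. Otherwise the interval contains $[-h,h]$, and it follows from (\ref{peak}).

We construct a product probability measure $Q$ for $(\eta,\sigma)$. Let $t_j=\beta_j^*/\sigma_0$. If $t_j\ne0$, condition the prior of $\eta_j$ on $[t_j-4h,t_j]$ and on $[t_j,t_j+4h]$, and mix the two distributions so that the mean is exactly $t_j$. The mixture has variance at most $16h^2$, and density at most $p^2$ with respect to the prior. If $t_j=0$, condition on $[-h,h]$. By (\ref{peak}), this gives mean zero, variance at most $Ch^2/p$, and density at most $(1-C\ell/p)^{-1}$. Finally, condition $\sigma/\sigma_0$ on $[1,1+1/(np)]$, an event of prior probability at least $c/(np)$.

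The Kullback-Leibler divergence satisfies $\mathrm{KL}(Q,\Pi)\le Cs\ell\le CB$. Since the coordinates are independent and unbiased,
\[
\E_Q\|X(\sigma_0\eta-\beta^*)\|^2\le n\sigma_0^2\sum_j\mathrm{Var}_Q(\eta_j)\le Cnsh^2 .
\]
Also $\|(\sigma-\sigma_0)X\eta\|\le C$ under $Q$. Hence $\xi=X\beta-\mu^0$ satisfies $\E_Q\|\xi\|^2\le CB$. As $\sigma\ge\sigma_0$ and $n\log(\sigma/\sigma_0)\le1$ under $Q$,
\[
\E_Q\log\Lambda\ge-1-\frac{\E_Q\|\xi\|^2}{2\sigma_0^2}+\varepsilon^T\E_Q(\xi/\sigma^2).
\]
The last term is centered normal with variance at most $CB$, so it exceeds $-B$ with probability tending to one. Jensen's inequality gives $\log\int\Lambda^\alpha d\Pi\ge\alpha\E_Q\log\Lambda-\mathrm{KL}(Q,\Pi)$, and the lemma follows.
\end{proof}

The next lemma uses two standard tools. Maurey's lemma \citep{pisier} concerns a Euclidean seminorm $\|\cdot\|_*$ in which each coordinate vector has squared length at most $H$. For every $v$ and every integer $K\ge1$, it gives a vector $u$ with at most $K$ nonzero entries such that $\|u\|_1\le\|v\|_1$ and $\|u-v\|_*^2\le H\|v\|_1^2/K$. The inequality of \citet{talagrand} concerns a subset of $\{-1,1\}^p$ of uniform probability at least $1/2$. A uniform sign vector lies at Euclidean distance more than $x$ from its convex hull with probability at most $2e^{-x^2/8}$.

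\begin{lemma}\label{lem:sieve}
Let $A$ be a sufficiently large constant and $K=\lceil AB/\log(2s)\rceil$. With prior probability at least $1-3e^{-AB/2}$, we can write $\eta=u+w$, where $u$ has at most $2K$ nonzero entries and $\|Xw\|^2+n\|w\|^2\le CAB$.
\end{lemma}
\begin{proof}
Let $Z=\sum_j\min(n\eta_j^2,1)$. By (\ref{peak}), $\E Z\le C(nh^2+\ell)\le CB/s$. For large $A$, this gives $e\,\E Z/K\le(2s)^{-1/2}$. The Chernoff bound for independent variables in $[0,1]$ yields
\[
P(Z\ge K)\le(e\,\E Z/K)^K\le e^{-AB/2}.
\]
Condition on absolute values $|\eta_j|$ for which $Z<K$. Let $\eta'$ be $\eta$ with the entries exceeding $n^{-1/2}$ in modulus set to zero. Then $\eta-\eta'$ has at most $K$ nonzero entries, and $n\|\eta'\|^2\le K$.

Put $\|v\|_*^2=\|Xv\|^2+n\|v\|^2$, so that $H=2n$ in Maurey's lemma. Averaging over the signs gives $\E\|\eta'\|_*^2\le2K$. Thus at least half of the sign vectors give $\|\eta'\|_*^2\le4K$. Except with probability $2e^{-AB/2}$, the actual sign vector is within distance $\sqrt{4AB}$ of their convex hull. In that case $\eta'=\eta''+v$, where $\|\eta''\|_*^2\le4K$ by convexity, and $\|v\|_1^2\le4AB\|\eta'\|^2\le4ABK/n$ by the Cauchy-Schwarz inequality. Maurey's lemma gives $u'$ with at most $K$ nonzero entries and $\|v-u'\|_*^2\le8AB$. Take $u=\eta-\eta'+u'$ and $w=\eta''+v-u'$, and note that $K\le CAB$.
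\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}}
\begin{proof}
(a) Since $\kappa_n\ge1/2$, we have $r_n\to0$. Fix $A>2C_0$ large enough for Lemma \ref{lem:sieve}, and let $\Theta$ be the set of parameters that admit the decomposition in that lemma. Put $D^2=\kappa_nB$. Then $B+K\ell\le CD^2$, $D\to\infty$ and $D=o(\sqrt n)$.

For $T\subset\{1,\ldots,p\}$, let $P_T$ be the projection onto the span of $\mu^0$ and $\{X_j:j\in T\}$. Let $\mathcal E$ be the event that
\[
\max_{|T|\le2K}\|P_T(Y-\mu^0)\|\le C_2\sigma_0D,\qquad
\big|\,\|Y-\mu^0\|/\sigma_0-\sqrt n\,\big|\le D .
\]
There are at most $(p+1)^{2K}$ such sets $T$, and each projection has rank at most $2K+1$. By Gaussian concentration and a union bound, $P(\mathcal E)\to1$ under (A1) if $C_2$ is large.

Now suppose that $Y$ is generated by a parameter $(\beta,\sigma)\in\Theta$. Then $Y-\mu^0=\xi+\sigma z$, where $\xi=X\beta-\mu^0$ and $z\sim N(0,I_n)$. Let $T$ be the support of $u$, so that
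\begin{equation}\label{perp}
\|(I-P_T)\xi\|\le\sigma\|Xw\|\le C\sigma D .
\end{equation}
Except with probability $3e^{-AB/2}$, both $\|P_Tz\|$ and $|\,\|z\|-\sqrt n\,|$ are at most $CD$. Suppose that these bounds hold and that $\mathcal E$ occurs. Evaluating $\|(I-P_T)(Y-\mu^0)\|$ in two ways gives
\[
\sigma\{\sqrt n+O(D)\}=\sigma_0\{\sqrt n+O(D)\},
\]
so $|\sigma-\sigma_0|\le CD/\sqrt n$. Further, $\|P_T\xi\|\le C_2\sigma_0D+C\sigma D$, and with (\ref{perp}) we obtain $\|\xi\|\le CD$.

It follows that, for a large enough $C_3$, every parameter in $\Theta$ with $\|\xi\|^2+n(\sigma-\sigma_0)^2>C_3D^2$ gives $\mathcal E$ probability at most $3e^{-AB/2}$. Let $\mathcal B$ be the union of this set of parameters and $\Theta^c$. By Fubini's theorem and Lemma \ref{lem:sieve},
\[
\E\Big[1_{\mathcal E}\int_{\mathcal B}\Lambda\,d\Pi\Big]=\int_{\mathcal B}P_{\beta,\sigma}(\mathcal E)\,d\Pi\le6e^{-AB/2}.
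\]
Since $A>2C_0$ and $B\to\infty$, Lemma \ref{lem:evidence} and Markov's inequality give $\Pi(\mathcal B\mid Y)\to0$ in probability.

(b) Outside $\mathcal B$ we have $\beta=\sigma u+\sigma w$, with $\sigma\le2\sigma_0$ and $\|Xw\|+\sqrt n\|w\|\le CD$. Hence $\|X(\sigma u-\beta^*)\|\le CD$. The vector $\sigma u-\beta^*$ has at most $2K+s\le CD^2/\ell=o(n/\ell)$ nonzero entries. The eigenvalue condition therefore gives $\|\beta-\beta^*\|\le CD/\sqrt n$.

(c) We argue as in \citet{bpy}. With $\bar\sigma^2=(1-\alpha)\sigma^2+\alpha\sigma_0^2$, direct integration gives
\[
\E\Lambda^\alpha=\Big(\frac{\sigma^{1-\alpha}\sigma_0^\alpha}{\bar\sigma}\Big)^n
\exp\Big\{-\frac{\alpha(1-\alpha)\|\xi\|^2}{2\bar\sigma^2}\Big\}.
\]
The first factor is at most $\exp[-cn\min\{(\sigma/\sigma_0-1)^2,1\}]$, and $\bar\sigma\le2\sigma_0$ when $\sigma\le2\sigma_0$. Thus
\[
\E\Lambda^\alpha\le\exp\big[-c\min\{n,\ \|\xi\|^2+n(\sigma-\sigma_0)^2\}\big].
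\]
As $B=o(n)$, this is at most $e^{-2C_0B}$ wherever $\|\xi\|^2+n(\sigma-\sigma_0)^2>CB$, for large $C$ and $n$. Lemma \ref{lem:evidence} and Markov's inequality complete the proof.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:minimax}}
\begin{proof}
In (a), take $\beta^*=\beta^0$ and note that $\kappa_n\le1/\theta$. In (b), let $\tau=(\ell/n)^{1/2}$. At most $C\tau^{-q}$ entries of $\beta^0$ exceed $\tau$ in modulus, and the absolute values of the others sum to at most $C\tau^{1-q}$. Keep the former, and approximate the latter by Maurey's lemma with $\lceil\tau^{-q}\rceil$ terms. This gives $\beta^*$ with bounded entries, $s\asymp\tau^{-q}$, and $\|X(\beta^0-\beta^*)\|^2/n\le C\tau^{2-q}$. Hence $r_n^2\le C\tau^{2-q}$, and $\kappa_n=O(1)$ because $\log p=O(\log n)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(a) It suffices to find an independent prior with $\Delta\le\delta$ that gives probability zero to an open interval in $(0,2)$ of length $c\delta_*^{\gamma/2}$. We then take $t_0$ to be its midpoint.

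\emph{The case $a\le1$.} Start from the prior with $\Delta=0$, and let $\omega=c\delta^{1/(1+a)}$. By (\ref{peak}), $pP(\eta_1^2>1)\le C$. So some interval $J=(x,x+\omega)\subset[1,2]$ has $pP(\eta_1^2\in J)\le C\omega$. Replace $\eta_j^2$ by $x$ whenever it falls in $J$, keeping the sign, and let $\tilde V\le V$ be the new sum. Two or more entries are changed with probability at most $C\omega^2$. With $V'=V-\eta_1^2$, it follows that for every $y$,
\[
0\le P(\tilde V\le y)-F(y)\le C\omega^2+C\omega\sup_vP(v\le V'\le v+\omega).
\]
We have $P(\eta_1^2\le\omega)^p\ge F(\omega)\ge c\omega^a$. Since $\delta\ge p^{-2}$, this gives $P(\eta_1^2\le\omega)\ge1/2$ for large $p$. By independence,
\[
P(v\le V'\le v+\omega)\le2P(v\le V\le v+2\omega)\le C\omega^a .
\]
The new prior therefore has $\Delta\le C\omega^{1+a}\le\delta$, if the constant in $\omega$ is small. It omits the interval $(\sqrt x,\sqrt{x+\omega})$, whose length is at least $\omega/3$.

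\emph{The case $a>1$.} Let $\omega=c\delta_*^{1/a}$ and $m=\lceil a\rceil$. Let $x_i$ and $w_i>0$ be the nodes and weights of the $m$-point Gaussian quadrature for $k(x)\,dx$ on $(0,\omega)$. The smallest node is the minimum of $\int xP^2k/\int P^2k$ over nonzero polynomials $P$ of degree less than $m$. It is at least $c\omega$, because $k(1)\le k\le a$ on $(0,\omega)$.

In (\ref{thorin}), replace the L\'evy measure $k(x)\,dx/x$ on $(0,\omega)$ by masses $w_i/x_i$ at the points $x_i$, and call the resulting transform $\tilde L$. Give $\eta_1^2$ the transform $\tilde L^{1/p}$. This is a compound Poisson distribution with jumps at least $c\omega$, so the prior omits $(0,\sqrt{c\omega})$.

The two L\'evy measures have the same moments of orders $1,\ldots,2m$ on $(0,\omega)$. Also $|L(iu)|\le2^{a/2}L(|u|)\le C|u|^{-a}$ by (\ref{thorin}). For $|u|\le1/\omega$, Taylor's formula gives
\[
|\tilde L(iu)-L(iu)|\le C|u|^{-a}(|u|\omega)^{2m+1}.
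\]
For $|u|>1/\omega$, we have $|L(iu)|\le C\omega^a$ and
\[
|\tilde L(iu)|\le|L(iu)|\exp\Big\{a\int_0^\omega\frac{1-\cos ux}{x}\,dx\Big\}\le C\omega^a .
\]
The density of $F$ is bounded, so the smoothing inequality \citep[Section XVI.3]{feller} yields
\[
\Delta\le C\int_{|u|\le\omega^{-a}}\frac{|\tilde L(iu)-L(iu)|}{|u|}\,du+C\omega^a\le C\omega^a\log(1/\omega)\le\delta,
\]
if the constant in $\omega$ is small.

(b) Let $S=\{1,\ldots,s\}$, $K=\lfloor s\ell/(20\log s)\rfloor$ and $\theta=10/K$. For large $p$, we have $s/6\le K\le s\ell$ and $s\theta^2\le1$. With $1_S$ the indicator vector of $S$, set
\[
X=\sqrt{n/2}\,\big(I_n+\theta\,1_S1_{S^c}^T\big),\qquad \beta^0=10\sqrt{2\ell/n}\;1_S .
\]
Then (A2) and (A4) hold. In the coordinates $t=\sqrt{n/2}\,\beta$, the likelihood is proportional to
\[
\Lambda(t)=\exp\Big\{-\frac12\sum_{i\le s}\Big(10\sqrt\ell+\varepsilon_i-t_i-\theta\sum_{j>s}t_j\Big)^2\Big\}\prod_{j>s}e^{t_j\varepsilon_j-t_j^2/2}.
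\]
Since $\|X(\beta-\beta^0)\|^2\ge\sum_{j>s}t_j^2$ and $K\asymp\kappa_ns$, it is enough to show that $\mathcal G=\{\sum_{j>s}t_j^2\le c_0K\ell\}$ has vanishing posterior probability for a small constant $c_0$. By Theorem \ref{thm:stable}, there is a constant $H_0$ such that, for $H_0\le H\le\sqrt\ell$,
\begin{equation}\label{scaled}
P(|t_1-\sqrt\ell|\le H_0)\ge\frac{c}{p\sqrt\ell},\quad
P(|t_1|>H_0)\le\frac{C\ell}{p},\quad
\E\big[t_1^2\,1\{|t_1|\le H\}\big]\le\frac{CH^2}{p}.
\end{equation}
With probability tending to one, $\max_{i\le s}|\varepsilon_i|\le2\sqrt\ell$, $\sum_{i\le s}\varepsilon_i^2\le2s$, and the set $J=\{j>s:\varepsilon_j\ge\sqrt\ell\}$ has at least $c\sqrt{p/\ell}\ge K$ elements.

\emph{The denominator.} For $T\subset J$ with $|T|=K$, let $\mathcal A_T$ be the event that $|t_j-\sqrt\ell|\le H_0$ for $j\in T$ and $|t_j|\le H_0$ for all other $j$. These events are disjoint, and each has prior probability at least $\{c/(p\sqrt\ell)\}^Ke^{-C\ell}$. On $\mathcal A_T$, each $j\in T$ has $t_j\varepsilon_j-t_j^2/2\ge(\ell-H_0^2)/2$, and $|10\sqrt\ell-\theta\sum_{j\in T}t_j|\le10H_0$. Given $\mathcal A_T$, the other coordinates are independent and centered, with total variance at most $C$. Hence the conditional prior mean of $\log\Lambda$ is at least $K(\ell-H_0^2)/2-Cs$. By Jensen's inequality and $\ell\le s$,
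\[
\int\Lambda\,d\Pi\ge\binom{|J|}{K}\Big(\frac{c}{\sqrt{p\ell}}\Big)^Ke^{-Cs}
\ge\Big(\frac{c}{K\ell}\Big)^Ke^{-Cs}\ge e^{-4K\log s-Cs}\ge e^{-s\ell/4}.
\]

\emph{The numerator.} Split $\mathcal G$ into three parts.

On the first part, $\sum_{j>s}t_j\ge K\sqrt\ell/2$. Let $H=4c_0\sqrt\ell$ and $g_j=(t_j/H)1\{|t_j|\le H\}$. On $\mathcal G$, the entries with $|t_j|>H$ contribute at most $c_0K\ell/H=K\sqrt\ell/4$ to the sum, so $\sum_{j>s}g_j\ge K/(16c_0)$. By symmetry and (\ref{scaled}), $\E e^{xg_j}\le1+e^x\E g_j^2\le1+Ce^x/p$ for $x>0$. Taking $x=\log K$ bounds the prior probability of this part by
\[
\exp\{CK-K\log K/(16c_0)\}\le e^{-s\ell},
\]
if $c_0$ is small, because $K\log K\asymp s\ell$.

On the second part, $t_i\ge\sqrt\ell$ for at least $s/2$ indices $i\le s$. Its prior probability is at most $2^s(C\ell/p)^{s/2}\le e^{-s\ell/3}$.

On the rest of $\mathcal G$, we have $\theta\sum_{j>s}t_j<5\sqrt\ell$. So at least $s/2$ of the residuals in the first factor of $\Lambda$ exceed $2\sqrt\ell$, and that factor is at most $e^{-s\ell}$.

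The first factor of $\Lambda$ is always at most one, and the second has mean one over $(\varepsilon_j)_{j>s}$. Therefore, given $\varepsilon_1,\ldots,\varepsilon_s$ as above, $\int_{\mathcal G}\Lambda\,d\Pi$ has mean at most $3e^{-s\ell/3}$. Markov's inequality and the bound on the denominator give $\Pi(\mathcal G\mid Y)\to0$ in probability.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:omega}}
\begin{proof}
The function $xF'(x)$ is bounded. By Lemma \ref{lem:omega}, for $0<\omega\le1/2$,
\[
P(V\le x)\le P\{\eta^T\Omega\eta\le(1+\omega)x\}+2\bar\rho^{\,2}/\omega^2\le F(x)+\Delta_\Omega+C\omega+2\bar\rho^{\,2}/\omega^2 .
\]
The lower bound follows in the same way with $1-\omega$. Take $\omega=\bar\rho^{\,2/3}/2$; the case $\bar\rho=0$ is immediate. The proof of Theorem \ref{thm:rate} remains valid when $\Delta$ is replaced by an upper bound.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:dl}}
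\begin{proof}
We have $\E\eta_1^2=8a_D(1+a_D)$. By Proposition 3.1 of \citet{bppd}, the density of $\eta_1$ is
\[
\frac{|t|^{(a_D-1)/2}\,\mathcal K_{1-a_D}(\sqrt{2|t|})}{2^{(1+a_D)/2}\,\Gamma(a_D)},
\]
where $\mathcal K_v$ is the modified Bessel function of the second kind. On bounded sets of $x>0$, $x^v\mathcal K_v(x)$ is bounded away from zero and infinity, uniformly in $v\in[1/2,1]$. So the density is of exact order $a_D|t|^{a_D-1}$ on bounded sets, uniformly in $a_D\le1/2$.

If $pa_D\to0$ along a subsequence, then $V\to0$ in probability. If $pa_D\to\infty$, then $pP(|\eta_1|>1)\to\infty$, since $|\eta_1|$ is stochastically increasing in $a_D$, and so $V\to\infty$ in probability. In both cases $\Delta\to1$. For $a_D=1/p$, on the other hand, $P(V\le32)\ge1/2$ and $P(V>1)\ge c$, so $\Delta$ stays bounded away from one. Hence the tuned value satisfies $a_D\asymp1/p$.

For such $a_D$, we have $|t|^{a_D}\asymp1$ when $p^{-1/2}\le|t|\le M+1$. The density estimate and $pP(|\eta_1|>1)\le p\E\eta_1^2\le C$ then give (\ref{thick}) and (\ref{peak}) for all $h\in[p^{-1/2},1]$ and any fixed $M$. The proof of Theorem \ref{thm:rate} uses the calibration error only through these inequalities.
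\end{proof}

\end{document}
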